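# Tight bounds on persistency under marginal moments: lower bounds for exact conic formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal moment model of Bertsimas, Natarajan and Teo uses a compact semidefinite program to find the persistency of a 0-1 variable under one extremal distribution. We ask whether such a program can give the tight upper bound on persistency over *all* distributions with the prescribed marginal moments. We consider coefficients in $[0,1]$ and exact programs in which, as in that model, the moments enter affinely. For an arc lying in $n$ triangles of a minimum spanning tree problem, every such semidefinite program has size at least $2^n-2$ once four moments are given. With two moments, every such second-order cone program has size at least $2^n/\mathrm{poly}(n)$. Yet on the graph formed by the triangles alone, the bound can be computed to any accuracy in polynomial time at interior moment vectors. For a project with four activities and four moments, no such semidefinite program exists, whatever its size. On complete graphs with two moments, computing the bound to exponential accuracy is NP-hard.

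**Key words.** Persistence · Moment problems · Semidefinite programming · Extended formulations

## 1. Introduction

Consider a 0-1 optimization problem with random objective coefficients $\tilde c$, such as a longest path or minimum spanning tree problem. The *persistency* of a variable is the probability that it equals one in the optimal solution. Bertsimas, Natarajan and Teo [3] study it when only the range and a few moments of each coefficient are known. They express the extreme expected optimal value as a semidefinite program, which has polynomial size whenever the convex hull of the feasible solutions has a compact description. With two moments it is a second-order cone program. Its solution gives the persistencies under an extremal distribution, and these are used to identify critical activities and to delete arcs from a network.

Other distributions with the same moments can behave very differently. Take two parallel activities with range $[0,1]$, mean $1/2$ and variance $1/12$. By symmetry, the model assigns persistency $1/2$ to each. Now let $\tilde c_1$ be uniform and let $\tilde c_0=\tilde c_1+0.01$ modulo 1. The moments are correct, but activity 0 is critical with probability $0.99$. To discard a variable with a guarantee, one needs a bound that holds for every admissible distribution.

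Throughout, each coefficient lies in $[0,1]$ and has its first $K$ moments prescribed. Let $\phi(c)$ be the vector of powers $c_i^j$, $1\le j\le K$, and let $\mathcal M$ be the convex hull of these vectors. For $m\in\mathcal M$, let $\Theta(m)$ be the set of joint distributions with $E\,\phi(\tilde c)=m$. Let $\mathcal E$ be the compact set of vectors $c$ for which a distinguished variable, with index 0, equals one in some optimal solution.

**Definition 1.** *The* **tight persistency bound** *is*
$$\Phi(m)=\max_{\theta\in\Theta(m)}P_\theta(\tilde c\in\mathcal E).$$

Like the bound on the expected maximum in [3], $\Phi$ is concave in $m$. We show that the compact formulations of [3] cannot be extended to it, even where $\Phi$ is easy to compute.

Tight probability bounds from moments are studied in [4], and tight bounds on the tail of the optimal value from marginal distributions in [16]. Those papers give algorithms and hardness results, rather than bounds on the size of formulations. Fawzi [7] and Averkov [1] bound the order of the blocks needed to represent moment cones. For univariate moments their bounds depend only on $K$. Scheiderer [18] showed that certain convex sets have no semidefinite representation, and Fawzi [8] gave an elementary version of his argument. We use their idea of rescaling at a smooth point, and keep track of dimensions in the limit.

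Strong size bounds are also known for the correlation polytope [9, 14] and for constraint satisfaction problems [13]. A recent preprint [15] gives an exponential bound for the matching polytope, over which optimization is tractable. We use a result of this kind only in Sect. 6.

**Organization and main results:**

1. In Sect. 2, we define formulations and derive sums of squares from them.
2. In Sect. 3, we consider an arc in $n$ triangles of a spanning tree problem. For $K\ge4$, every formulation of $\Phi$ has size at least $2^n-2$. For the graph formed by the triangles alone, we also give a polynomial time algorithm at interior moment vectors.
3. In Sect. 4, we prove an exponential bound for $K\ge 2$ when the blocks have bounded order. Both bounds carry over to the two-step model of [3] if its outer maximum is replaced by a minimum.
4. In Sect. 5, we give a four-activity project with no formulation for $K\ge4$. In Sect. 6, we prove NP-hardness and a superpolynomial bound for unrestricted blocks on complete graphs with $K=2$.

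## 2. Review: Formulations, Factorizations and Sums of Squares

**Definition 2.** *A* **formulation** *of a function $\Phi$ on $\mathcal M$ is a program*
$$\sup_{y,Y}\ \{a(m,y,Y):\ b(m,y,Y)=0,\ Y\in\mathcal K\},\qquad \mathcal K=\mathbb S^{d_1}_+\times\dots\times\mathbb S^{d_J}_+,$$
*with affine maps $a$ and $b$, that has value $\Phi(m)$ for $m\in\mathcal M$ and is infeasible otherwise. It has $J$ blocks, and its* **size** *is $N=\sum_j d_j(d_j+1)/2$.*

Here $\mathbb S^d_+$ is the cone of positive semidefinite matrices of order $d$. A linear inequality is a block of order one, while equations and free variables are not counted. The maps $a,b$ may depend arbitrarily on the network and on $K$. The programs in Theorems 1 and 2 of [3] have this form. A program that is correct only on $\mathcal M$ becomes a formulation after adding the Hankel constraints, of size $O(K^2)$ per coefficient.

Let $S$ be the closure of $\{(m,z):m\in\mathcal M,\ z\le\Phi(m)\}$. The following is a version of the factorization theorem of Gouveia, Parrilo and Thomas [10].

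**Proposition 1.** *Given a formulation, there are a cone $\mathcal K'$, obtained from $\mathcal K\times\mathbb R_+^2$ by possibly lowering block orders, and a semialgebraic map $A:S\to\mathcal K'$ with the following property. Every affine function $\psi\ge0$ on $S$ satisfies $\psi(w)=\langle A(w),B\rangle$ on $S$ for some $B\in\mathcal K'$.*

*Proof.* Consider a cone $C=\{w:(w,Y)\in L\text{ for some }Y\in\mathcal F\}$, where $L$ is a linear space and $\mathcal F$ is a product of semidefinite cones. Replace $\mathcal F$ by its smallest face containing every feasible $Y$, and work in the span of that face. This only lowers block orders, and it makes the system strictly feasible. By conic duality, $\psi\in C^*$ if and only if some $B\in\mathcal F$ satisfies $\psi(w)=\langle B,Y\rangle$ on $L$. This condition is linear in $(\psi,B)$, so $C^*$ has a description of the same type.

Add a slack variable for $z\le a(m,y,Y)$ and a nonnegative homogenizing variable. We obtain such a cone $C$ over $\mathcal K\times\mathbb R^2_+$, and $C^*$ consists of the affine functions that are nonnegative on $S$.

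Now apply the first paragraph to $C^*$. Evaluation at any $w\in S$ is nonnegative on $C^*$. Hence some $A\in\mathcal K'$ satisfies $\psi(w)=\langle A,B\rangle$ for all feasible pairs $(\psi,B)$. The choice of $A$ with least norm is semialgebraic in $w$. □

We call $q(c)=\sum_iq_i(c_i)$ *separable* if each $q_i$ is a polynomial of degree at most $K$. Then $E\,q(\tilde c)$ is an affine function of $m$. If $q\ge0$ on $\mathcal E$ and $M\ge\max|q|$, then
$$\psi(m,z)=E\,q(\tilde c)+M(1-z)\tag{1}$$
is nonnegative on $S$, because $E_\theta q\ge-M(1-P_\theta(\mathcal E))$ for every $\theta\in\Theta(m)$. Thus a formulation of the tight persistency bound gives, for every such $q$, some $B\in\mathcal K'$ with
$$q(c)=\langle A(\phi(c),1),B\rangle\qquad\text{for all }c\in\mathcal E.\tag{2}$$

We will also take limits of subspaces. Given a sequence of subspaces of dimension at most $D$ in a fixed Euclidean space, pass to a subsequence on which the dimension is constant and orthonormal bases converge. The *limit space* has dimension at most $D$. It contains every limit point of vectors taken from the subspaces along this subsequence.

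**Proposition 2.** *Let $X$ be finite, let $O\subseteq\mathbb R^\nu$ be a nonempty open set, and let $A:O\times X\to\mathcal K'$ be semialgebraic. Suppose $\mathcal K'$ has block orders $d_j$ and dimension $N'$. There is a point $t_0\in O$ for which the following holds. Call $p(s,x)$* attainable *if there are $B_\varepsilon\in\mathcal K'$ such that*
$$\langle A(t_0+\varepsilon s,x),B_\varepsilon\rangle\to p(s,x)\quad\text{as }\varepsilon\downarrow0,\ \text{ for all }(s,x)\in\mathbb R^\nu\times X.$$

(a) *There are linear spaces $V_j$ of functions polynomial in $s$, with $\dim V_j\le d_j(d_j+1)/2$, such that every attainable $p$ equals $\sum_j\sum_{r=1}^{d_j^2}f_{jr}^2$ for some $f_{jr}\in V_j$.*

(b) *If $\nu=1$, there is a linear space $\mathcal G\subseteq\mathbb R^X$ of dimension at most $N'$ with this property. For every attainable polynomial $p$ of degree at most four in $s$, the functions $f_{jr}=f^0_{jr}(x)+f^1_{jr}(x)s+f^2_{jr}(x)s^2$ in* (a) *can be chosen so that $\sum_{j,r}f^0_{jr}f^2_{jr}\in\mathcal G$.*

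In (b), superscripts index coefficients.

*Proof.* Semialgebraic functions are analytic on a dense open set [5]. Choose a ball with center $t_0$ on which all entries of the square roots $A_j(t,x)^{1/2}$ are analytic.

Fix $j$, and consider the span of the entries of $A_j^{1/2}$ as functions of $(t,x)$. Its dimension is at most $d_j(d_j+1)/2$. Filter it by the order of vanishing at $t_0$, minimized over $x$. Choose a basis $g_1,\dots,g_L$ adapted to this filtration, with orders $o_1,\dots,o_L$. The functions
$$g_l^\varepsilon(s,x)=\varepsilon^{-o_l}g_l(t_0+\varepsilon s,x)$$
converge to their leading Taylor terms $g_l^0$. These are linearly independent by the choice of basis. Let $V_j$ be their span.

For attainable $p$, let $F_{jr}^\varepsilon(s,x)$ be the entries of $A_j(t_0+\varepsilon s,x)^{1/2}B_{\varepsilon,j}^{1/2}$. Their squares sum to $\langle A,B_\varepsilon\rangle$, so they stay bounded at each fixed $(s,x)$. Each is a linear combination of the $g_l^\varepsilon$. Evaluating at $L$ points where the $g_l^0$ form an invertible matrix shows that the coefficients stay bounded. Hence every sequence $\varepsilon\downarrow0$ has a subsequence on which each $F^\varepsilon_{jr}$ converges to some $f_{jr}\in V_j$. This proves (a).

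For (b), the sum
$$\sum_{j,r}F^\varepsilon_{jr}(0,x)F^\varepsilon_{jr}(s,x)=\sum_j\operatorname{tr}\big(A_j(t_0,x)^{1/2}B_{\varepsilon,j}A_j(t_0+\varepsilon s,x)^{1/2}\big)$$
is linear in $B_\varepsilon$. Therefore the function
$$x\mapsto\tfrac12\sum_{j,r}F^\varepsilon_{jr}(0,x)\big(F^\varepsilon_{jr}(1,x)-2F^\varepsilon_{jr}(0,x)+F^\varepsilon_{jr}(-1,x)\big)\tag{3}$$
lies in a space $\mathcal G_\varepsilon$ of dimension at most $N'$ that does not depend on $p$. Let $\mathcal G$ be a limit space of the $\mathcal G_\varepsilon$, and take the subsequences in (a) from the sequence that defines $\mathcal G$. Leading terms of squares cannot cancel, so each $f_{jr}$ has degree at most two. The limit of (3) is then $\sum_{j,r} f^0_{jr}f^2_{jr}$. □

## 3. The Tight Bound with Four Moments: Size and Complexity

Consider the minimum spanning tree problem on a connected graph in which arc 0 joins $u$ and $v$. This arc belongs to some minimum spanning tree exactly when it is a shortest arc of some $u$–$v$ cut. Hence
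$$\mathcal E=\{c:\ c\ge c_0\mathbf 1_C\text{ for some }u\text{–}v\text{ cut }C\}.\tag{4}$$
We say that arc 0 *lies in $n$ triangles* if $u$ and $v$ have distinct common neighbors $z_1,\dots,z_n$. Let $T_n$ be the series-parallel graph consisting of these $2n+1$ arcs.

**Theorem 1.** *If arc 0 lies in $n$ triangles and $K\ge4$, then every formulation of $\Phi$ has size at least $2^n-2$.*

The proof shows that the space $\mathcal G$ of Proposition 2 contains every function on $X=\{0,1\}^n$. We first produce enough valid inequalities. For $x\in X$, let $C_x$ be the cut separating $\{u\}\cup\{z_i:x_i=1\}$ from the other nodes. Put $c(t,x)=t\mathbf 1_{C_x}$, which lies in $\mathcal E$ for $t\in[0,1]$.

**Lemma 1.** *Let*
$$h(t,x)=h_0(t)+\sum_{i=1}^nx_ih_i(t)+\sum_{\text{arcs }z_iz_j}|x_i-x_j|\,h_{ij}(t),$$
*where all the polynomials have degree at most $K$. Suppose that $h_i(0)=h_{ij}(0)=0$ for $i,j\ge1$, and that each $h_{ij}$ is nondecreasing on $[0,1]$. Then there is a separable $q$ with $q(c(t,x))=h(t,x)$. It is nonnegative on $\mathcal E$ if $h\ge0$ on $[0,1]\times X$.*

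*Proof.* Let $\Lambda$ bound $|h_1'|,\dots,|h_n'|$ on $[0,1]$, and set
$$q(c)=h_0(c_0)-n\Lambda c_0+\sum_i\big(\Lambda c_{uz_i}+\Lambda c_{vz_i}+h_i(c_{vz_i})\big)+\sum_{\text{arcs }z_iz_j} h_{ij}(c_{z_iz_j}).$$
Every $u$–$v$ cut $C$ contains exactly one of $uz_i$ and $vz_i$. So $q(t\mathbf 1_C)=h(t,x)$, where $x$ records which $z_i$ lie on the side of $u$. Moreover, $q$ is nondecreasing in every coordinate other than $c_0$. The claim follows from (4). □

The terms $h_{ij}$ will be needed only in Sect. 6. Given a formulation, apply Proposition 2 to the map $(t,x)\mapsto A(\phi(c(t,x)),1)$ on $(0,1)\times X$. Here $N'\le N+2$.

**Lemma 2.** *Let $p(s,x)=p_0(s)+\sum_ix_ip_i(s)$ be strictly positive on $\mathbb R\times X$, with $\deg p_i<\deg p_0\le K$ for $i\ge1$. Then $p$ is attainable.*

*Proof.* Write $s=(t-t_0)/\varepsilon$ and define
$$h(t,x)=p_0(s)+\frac t{t_0}\sum_ix_ip_i(s)=p(s,x)+\frac{\varepsilon s}{t_0}\sum_ix_ip_i(s).$$
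By the assumptions, $|s\sum_ix_ip_i(s)|/p(s,x)$ is bounded on $\mathbb R\times X$. Thus $h\ge0$ for small $\varepsilon$. The coefficient of each $x_i$ has degree at most $K$ and vanishes at $t=0$. Lemma 1 and (2) now supply $B_\varepsilon$, and $h(t_0+\varepsilon s,x)\to p(s,x)$. □

We next use geometrically growing weights, so that the largest active weight dominates the rest. This device is familiar from threshold representations of decision lists [2].

*Proof of Theorem 1.* Fix $x^*\in X$ and a sign $\kappa=\pm1$. The functions $y_i=|x_i-x_i^*|$ are affine on $X$. For large $R$, define the affine functions
$$\ell=R+\sum_{i=1}^nR^{i+1}y_i,\qquad \ell'=\kappa R+\sum_{i=1}^nR^{i+1}y_i,\qquad \mu=R^2+\sum_{i=1}^nR^{2i+2}y_i.$$
Let $\sigma(x^*)=\kappa$, and let $\sigma(x)=1$ for $x\ne x^*$. As $R\to\infty$, at every $x\in X$,
$$\mu\to\infty,\qquad \ell/\sqrt\mu\to1,\qquad \ell'/\sqrt\mu\to\sigma.\tag{5}$$
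Choose $\delta=\delta_R\to0$ such that, throughout $X$,
$$\delta>|\ell/\sqrt\mu-1|+|\ell'/\sqrt\mu-\sigma|+2/\mu.$$
Put $Q=1+\mu s^2+s^4$ and
$$p(s,x)=(1+\delta)Q+2\ell s+2\ell's^3.$$
Then
$$p-(1+\sqrt\mu\,s+\sigma s^2)^2=\delta Q+2(\ell-\sqrt\mu)s-2\sigma s^2+2(\ell'-\sigma\sqrt\mu)s^3.$$
Each of $2\sqrt\mu|s|$, $2\sqrt\mu|s|^3$ and $\mu s^2$ is at most $Q$, so the right side is positive. Also $p$ is affine in $x$, and its coefficient of $s^4$ does not depend on $x$. By Lemma 2, $p$ is attainable for each fixed $R$.

Collect the coefficients of the squares in Proposition 2(b) into vectors. This gives
$$p(s,x)=\|v_0(x)+v_1(x)s+v_2(x)s^2\|^2,\qquad\langle v_0,v_2\rangle\in\mathcal G.$$
Comparing coefficients,
$$\|v_0\|^2=\|v_2\|^2=1+\delta,\qquad\langle v_0,v_1\rangle=\ell,\qquad\langle v_1,v_2\rangle=\ell',$$
$$\|v_1\|^2+2\langle v_0,v_2\rangle=(1+\delta)\mu.$$
Since $|\langle v_0,v_2\rangle|\le1+\delta$, we have $\|v_1\|^2/\mu\to1$. It follows from (5) that
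$$\|v_0-v_1/\sqrt\mu\|^2\to0,\qquad\|v_2-\sigma v_1/\sqrt\mu\|^2\to0.$$
Hence $\langle v_0,v_2\rangle\to\sigma$.

The space $\mathcal G$ is closed and does not depend on $R$, $x^*$ or $\kappa$. It therefore contains $\sigma$ for both signs, and so contains the indicator function of $x^*$. As $x^*$ was arbitrary, $2^n=\dim\mathcal G\le N+2$. □

On $T_n$, this lower bound does not come from computational hardness.

**Proposition 3.** *For the graph $T_n$, rational $m$ in the interior of $\mathcal M$, and rational $\epsilon>0$, the value $\Phi(m)$ can be computed within $\epsilon$ in time polynomial in the encoding lengths of $m$ and $\epsilon$.*

*Proof.* The concave function $\Phi$ has a supergradient at the interior point $m$. This gives
$$\Phi(m)=\min_\lambda F(\lambda),\qquad F(\lambda)=\max_c\big\{\mathbf 1_{\mathcal E}(c)+\langle\lambda,m-\phi(c)\rangle\big\}.$$
The Hankel matrices describing $\mathcal M$ [3, Proposition 1] are rational and positive definite at $m$. Bounding their least eigenvalues gives a radius $r>0$, of polynomial encoding length, such that $\mathcal M$ contains the ball of radius $r$ about $m$. Then $F(\lambda)\ge r\|\lambda\|$ while $F(0)=1$, so we may restrict to $\|\lambda\|\le1/r$. By the ellipsoid method [11, Sect. 4.3], it suffices to evaluate the convex function $F$ to any accuracy in polynomial time.

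This requires minimizing a rational separable $q$ over the cube and over $\mathcal E$. The first problem splits into univariate problems. The second is to minimize $q_0(t)+\sum_i\xi_i(t)$ on $[0,1]$, where
$$\xi_i(t)=\min\{q_{uz_i}(a)+q_{vz_i}(b):\ a,b\in[0,1],\ \max(a,b)\ge t\}.$$
Some optimal pair has each coordinate equal to $0$, $1$, $t$, or an isolated critical point of its polynomial. Round these critical points upward to rationals in $[0,1]$. This preserves feasibility, and polynomially many bits give the required accuracy uniformly in $t$.

Each $\xi_i$ is thereby replaced by the lower envelope of $O(K^2)$ rational polynomials defined on rational intervals. Their endpoints and crossings divide $[0,1]$ into polynomially many points and open intervals. On each piece the objective is a single rational polynomial. Univariate root isolation finds the pieces and approximates the minimum in polynomial time. □

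*Remarks.*

(a) On the complete graph with $n+2$ nodes, every arc lies in $n$ triangles. With four moments, the expected value bound of [3] has a formulation of size $O(n^3)$, while $\Phi$ needs size $2^n-2$.

(b) Counting ties in favor of arc 0 is immaterial. Replace $c_0$ by $(1-\eta)c_0$ and every other $c_e$ by $(1-\eta)c_e+\eta$. This turns a point of $\mathcal E$ into one where arc 0 is in every optimal tree. The closed set $S$ is thus the same under any rule for ties.

(c) Nonnegativity of the polynomials in Lemma 2 is a pointwise $\ell_1$-norm constraint on a vector of polynomials. Compact inner approximations of such constraints are studied in [12].

## 4. Extensions

We first turn to the range, mean and variance data used in the experiments of [3]. For these data, the model of [3] needs only blocks of order at most two.

**Theorem 2.** *Suppose arc 0 lies in $n\ge2$ triangles and $K\ge2$. Every formulation of $\Phi$ whose blocks have order at most $\beta$ has at least*
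$$\binom n{\lfloor n/2\rfloor}n^{-2\beta(\beta+1)}-2$$
*blocks.*

A second-order cone of dimension $d$ can be represented with at most $d$ blocks of order at most two. Second-order cone formulations therefore need total cone dimension $\Omega(2^n/n^{12.5})$.

*Proof.* Put $D=\beta(\beta+1)/2$ and $k=\lfloor n/2\rfloor$. Let $\mathcal L\subset X$ consist of the vectors with $k$ ones. For an ordering $\pi$ of $\{1,\dots,n\}$, the *level* $l(x)$ of $x\in\mathcal L$ is the least $r$ with $x_{\pi(r)}=1$. Let $x^\pi$ be the indicator vector of the last $k$ elements of $\pi$. For each of the at most $J+2$ spaces in Proposition 2(a), define
$$W_j=\{b|_{\mathcal L}:\ a+bs\in V_j\text{ for some }a\in\mathbb R^X\}.$$
These spaces have dimension at most $D$. We say that $W_j$ *serves* $\pi$ if it contains a function that is nonzero at $x^\pi$ and whose support meets at most $D$ levels.

*Step 1. Every ordering is served.* Fix $\pi$. For $a\in\mathbb R^X$, put $\hat a(x)=a(x)/R^{n+1-l(x)}$ on $\mathcal L$. Choose a sequence $R\to\infty$ along which each space $\{(\hat a,b|_{\mathcal L}):a+bs\in V_j\}$ has a limit space $U_j$.

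Next choose $\rho\in[1,2]^n$ with the following property:

> If $(\hat a,b)\in U_j$ and $\hat a(x)=-\rho_{l(x)}b(x)$ on $\mathcal L$, then the support of $b$ meets at most $D$ levels.

Almost every $\rho$ has this property. Indeed, suppose $b$ is nonzero at $D+1$ given points of distinct levels. Then $D+1$ coordinates of $\rho$ equal the ratios $-\hat a(x)/b(x)$ at those points. These ratios define a smooth map from an open subset of $U_j$ into $\mathbb R^{D+1}$, and its image has measure zero. There are only finitely many choices of $j$ and of the points.

Let $w_r=\rho_rR^{n+1-r}$, and put $\ell=\sum_rw_rx_{\pi(r)}$ and $\mu=\sum_rw_r^2x_{\pi(r)}$. Since $\ell^2/\mu\to1$ for $x\neq0$, we can choose positive $\delta\to0$ with $\ell^2\le(1+\delta)\mu$ on $X$. Then
$$p(s,x)=1+\mu-2\ell s+(1+\delta)s^2\ge1.$$
By Lemma 2, $p$ is a sum of a fixed number of squares $(a+bs)^2$, each from some $V_j$. Summing over these squares and comparing coefficients gives, at each $x\in\mathcal L$,
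$$\sum b^2\to1,\qquad\sum(\hat a+\rho_{l(x)}b)^2\to0.$$
The pairs $(\hat a,b)$ are thus bounded. Along a subsequence they converge to members of the $U_j$ with $\hat a=-\rho_{l(x)}b$. At least one limit has $b(x^\pi)\ne0$, and the corresponding $W_j$ serves $\pi$.

*Step 2. A space $W$ of dimension at most $D$ serves at most $n^{4D}k!\,(n-k)!$ orderings.* Suppose $b\in W$ shows that $\pi$ is served. Let $I$ be the set of levels $r\le n-k$ that its support meets. Put $W^0=W$, and for $r\le n-k$ define
$$W^r=\begin{cases}W^{r-1},&r\in I,\\ \{f\in W^{r-1}:f=0\text{ on level }r\},&r\notin I.\end{cases}$$
Every $W^r$ contains $b$ and is determined by $I$ and $\pi(1),\dots,\pi(r)$. Let $I'$ be the set of steps at which the dimension drops. Both $I$ and $I'$ have at most $D$ elements, so there are at most $n^{2D}$ pairs $(I,I')$.

Fix such a pair, and count the orderings one position at a time. Let $r\le n-k$ lie outside $I\cup I'$. Given $\pi(1),\dots,\pi(r-1)$, select by a fixed rule a point $x\in\mathcal L$ that is zero at these indices and at which some member of $W^{r-1}$ is nonzero. Such a point exists for each ordering being counted, since $x^\pi$ qualifies.

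All members of $W^{r-1}=W^r$ vanish on level $r$, so $x_{\pi(r)}=0$. This leaves at most $n-k-r+1$ choices for $\pi(r)$. Each of the at most $2D$ steps in $I\cup I'$ has at most $n$ choices, and the last $k$ positions have $k!$. Each pair $(I,I')$ therefore accounts for at most $n^{2D}k!\,(n-k)!$ orderings.

Together, the two steps give $n!\le(J+2)\,n^{4D}k!\,(n-k)!$. □

We next consider the two-step model of [3, Sect. 4], in which each objective coefficient is the optimal value of an inner maximization problem. When the outer step also maximizes and the convex hulls have compact descriptions, Theorem 2 of [3] gives a compact formulation. Suppose instead that the outer step selects the smallest of $n$ inner values, each the larger of two coefficients:
$$Z(c)=\min_{1\le i\le n}\max(c_{i0},c_{i1}),\qquad\Psi(m)=\max_{\theta\in\Theta(m)}E_\theta Z(\tilde c).$$

**Theorem 3.** *The lower bounds of Theorems 1 and 2, with the same conditions on $n$, $K$ and the block orders, hold for formulations of $\Psi$.*

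*Proof.* Define $c(t,x)$ by $c_{i,x_i}=t$ and $c_{i,1-x_i}=0$. The points $(\phi(c(t,x)),t)$ lie in the hypograph $S$ of $\Psi$. Let $h=h_0+\sum_ix_ih_i$ be nonnegative and as in Lemma 1. The earlier proofs use the graph only to obtain an affine $\psi\ge0$ on $S$ that equals $h(t,x)$ at the chosen points, so it suffices to construct one here.

Put $g(t)=\Lambda t+(h_0(t)-h_0(0))/n$, with $\Lambda>0$ so large that $g$ and all $g+h_i$ are nondecreasing on $[0,1]$. Let
$$q(c)=h_0(0)+\sum_i\big(g(c_{i0})+g(c_{i1})+h_i(c_{i1})\big).$$
If $Z(c)=t$, then $c\ge c(t,x)$ for some $x$. Hence
$$q(c)\ge q(c(t,x))=h(t,x)+n\Lambda t\ge n\Lambda Z(c).$$
The function $\psi(m,z)=E\,q(\tilde c)-n\Lambda z$ is as required. □

## 5. Critical Activities in Project Networks

Consider a project in which activity 0 runs in parallel with a chain of three activities. Activity 0 is critical on
$$\mathcal E=\{c\in[0,1]^4:\ c_0\ge c_1+c_2+c_3\}.$$
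Here Scheiderer's obstruction [18] applies, once we have a suitable nonnegative polynomial that is not a sum of squares. We build one by Hilbert's method (see [17]).

**Theorem 4.** *For this project and $K\ge4$, the function $\Phi$ has no formulation of any size.*

*Proof.* Let $h(z)=(z^2-1)(z+3)+\tfrac12$ and
$$p(s)=\sum_{i=1}^3(s_i^2-1)^2+\eta\,h(s_1+s_2+s_3),\qquad\eta>0.$$
The second term is positive near the eight points of $\{-1,1\}^3$. Away from these points, the ratio of $|h|$ to the first term is bounded. So $p\ge0$ on $\mathbb R^3$ for small $\eta$.

Every quadratic $f$ satisfies $\sum_{s\in\{-1,1\}^3}s_1s_2s_3f(s)=0$. By the Cauchy–Schwarz inequality, $f(1,1,1)^2$ is at most seven times the sum of $f^2$ over the other seven points. If $p$ were a sum of squares of polynomials, these would be quadratics, and $p$ would obey the same inequality. That would give $48.5\,\eta\le24.5\,\eta$, which is false.

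Suppose a formulation exists. Put $c(t)=(t_1+t_2+t_3,t_1,t_2,t_3)$ on the open set where all $t_i>0$ and $\sum_it_i<1$. Apply Proposition 2 to $A(\phi(c(t)),1)$, with $X$ a single point, and call the resulting center $\bar t$. With $s_i=(c_i-\bar t_i)/\varepsilon$, define the separable quartic
$$q(c)=\sum_{i=1}^3(s_i^2-1)^2+\eta\,h\Big(\frac{c_0-\bar t_1-\bar t_2-\bar t_3}\varepsilon\Big)+\Lambda(c_0-c_1-c_2-c_3).$$
It equals $p(s)$ when $c_0=c_1+c_2+c_3$. For large $\Lambda$, depending on $\varepsilon$, it is nondecreasing in $c_0$ on $[0,1]$, so $q\ge0$ on $\mathcal E$. By (2), $p$ is attainable. Proposition 2(a) then makes it a sum of squares, a contradiction. □

## 6. Spanning Trees in Complete Graphs

The spanning tree experiments of [3] use complete graphs and two moments. In this setting we can drop the restriction on block orders. The proof uses a parametric cut problem with exponentially many optimal cuts, a phenomenon that goes back to Carstensen [6].

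We rely on the following theorem of Lee, Raghavendra and Steurer [14]. Suppose that $A_x,B_g\in\mathbb S^d_+$ satisfy $g(x)=\langle A_x,B_g\rangle$ for all $x\in\{0,1\}^n$ and all quadratics $g$ that are nonnegative on $\{0,1\}^n$. Then $d\ge2^{\Omega(n^{2/13})}$.

**Theorem 5.** *Consider an arc of the complete graph on $2n+2$ nodes, with $K=2$.*

(a) *Every formulation of $\Phi$ has size $2^{\Omega(n^{2/13})}$.*

(b) *Given rational $m$ in the interior of $\mathcal M$ and $\epsilon>0$ in binary, computing $\Phi(m)$ within $\epsilon$ is NP-hard under Turing reductions.*

*Proof.* Arc 0 lies in $2n$ triangles. Write the cut variables of Lemma 1 as $(x,\mathbf 1-y)$, with $x,y\in\{0,1\}^n$. Put $w_i=4^{-i}$ and $\tau(x)=1+\sum_iw_ix_i\in[1,4/3]$. Define
$$H(t,x,y)=(1-t\tau(x))(1-t\tau(y))+\frac{t^2}2\sum_iw_i^2(x_i-y_i)^2.$$
Since $\sum_{j>i}w_j\le w_i/3$, we have $(\tau(x)-\tau(y))^2\le\frac53\sum_iw_i^2(x_i-y_i)^2$. Completing the square gives
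$$H\ge\Big(1-t\,\frac{\tau(x)+\tau(y)}2\Big)^2+\frac{t^2}{12}\sum_iw_i^2(x_i-y_i)^2.\tag{6}$$

Let $g$ be a nonzero multilinear quadratic, and let $\|g\|$ be the sum of the absolute values of its coefficients. Obtain $\hat g(x,y)$ from $g$ by replacing $x_ix_j$ with $x_iy_j$ for $i<j$. Set
$$h=H+\eta t^2\hat g,\qquad\eta=\frac{16^{-n}}{12\|g\|}.$$
If $x\ne y$, then $h\ge0$ by (6). If $x=y$, then
$$h=(1-t\tau(x))^2+\eta t^2g(x).\tag{7}$$

In $h$, the products $x_iy_i$ cancel, and each other product $x_iy_j$ has a nonnegative multiple of $t^2$ as its coefficient. Furthermore,
$$2x_iy_j=|x_i-(1-y_j)|+x_i+y_j-1,$$
and every term involving $x$ or $y$ vanishes at $t=0$. So Lemma 1 applies and gives a separable quadratic $q_g$.

Let $c^x\in\mathcal E$ be the cut vector with $y=x$ and $t=1/\tau(x)$. It does not depend on $g$. By (7),
$$q_g(c^x)=\eta\,g(x)/\tau(x)^2,$$
and $q_g\ge0$ on $\mathcal E$ whenever $g\ge0$ on $\{0,1\}^n$.

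For (a), equation (2) now yields $g(x)=\langle\tau(x)^2A(\phi(c^x),1),B/\eta\rangle$. These are block diagonal positive semidefinite matrices of order at most $N+2$, so the theorem of [14] applies.

For (b), let $g$ have integer coefficients. Deciding whether $g$ takes a negative value on $\{0,1\}^n$ is NP-hard, since it includes the maximum cut problem. The function $\psi$ obtained from $q_g$ in (1) can be constructed in polynomial time. If $g\ge0$, then $\psi\ge0$ on $S$. Otherwise $\psi\le-\eta/2$ at some point $(\phi(c^x),1)$ of $S$.

The convex body $S\cap\{z\ge-1\}$ is bounded and contains $\mathcal M\times[-1,0]$. Since $\mathcal M$ is a product of copies of $\{m_1^2\le m_2\le m_1\}$, the body contains an explicit ball of constant radius. An algorithm as in (b) gives a weak membership oracle: reject if $m$ is not interior or $z<-1$, and otherwise compare $z$ with the computed value. For a bounded convex body with a known inner ball, weak optimization reduces in polynomial time to weak membership [11, Sect. 4.3]. Minimizing $\psi$ then distinguishes the two cases. □

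Any improvement of the bound quoted from [14] carries over directly to part (a).

## 7. Conclusions

The compact formulations of the marginal moment model do not extend from the expected optimal value to the tight bound on persistency. With four moments, exact semidefinite formulations must be exponentially large on a series-parallel graph where the bound is computable in polynomial time, and they do not exist for a project with four activities. With two moments, second-order cone formulations on the same graph are already exponentially large.

The size bounds concern exact programs in which the moments enter affinely. They do not exclude compact approximations, or programs constructed after the moments are known. We have not determined whether $T_n$ admits a polynomial size formulation with large blocks when $K=2$ or $3$, or any finite formulation when $K\ge4$.
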